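# Tight Approximation Ratios for Maximin Fair Influence Maximization with Few Seeds per Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Influence Maximization (FIM) under the maximin constraint asks for $k$ seeds that maximize the smallest influenced fraction among $m$ groups. For arbitrary groups and any budget $k\ge m$, Rui et al. (2025) guarantee about $(1-1/e)/m$ of the optimum. We raise this guarantee to $\Omega(m^{-1/3})$ in polynomial time. We also determine the best possible ratio, including its leading constant, when the budget is slightly above one seed per group. Let $\delta=(k-m+1)/k$. Our algorithm attains $\Omega(\sqrt\delta)$ for every $k\ge m$, and $(1-o(1))\sqrt\delta$ as $\delta\to0$. For every fixed small $\delta$, it is NP-hard to exceed $\sqrt\delta+O(\delta)$. The same reduction rules out every constant ratio when $k=m+O(1)$.

## 1 Introduction

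Influence maximization (Kempe et al., 2003) selects $k$ seed nodes from which information spreads through a network. A large total spread can leave entire groups unreached. The maximin constraint (Tsang et al., 2019; Fish et al., 2019) therefore scores a seed set by the influenced fraction of its worst-off group. This objective is a minimum of $m$ submodular functions, and its difficulty depends on how $k$ compares with $m$.

Krause et al. (2008) showed that no approximation is possible when $m$ is unrestricted, unless P = NP. Chekuri et al. (2010) obtained $1-1/e-\varepsilon$ for constant $m$. Udwani (2018) extended this ratio to $m=o(k/\log^3k)$, and Tsang et al. (2019) developed a version for influence. Spaeh and Miyauchi (2025) reached it for $k\ge108\,\varepsilon^{-3}m\log m$. Becker et al. (2022) allowed any $m$, but their output is a distribution over seed sets.

Rui et al. (2025) considered every budget $k\ge m$. Their algorithm AGM-US merges one greedy list per group and has ratio $\frac{\lfloor k/m\rfloor}{k}(1-1/e-\varepsilon)$. Equal division of the budget, with a ratio of the same order $1/m$, also appears in Udwani (2018) and Hou et al. (2026). To our knowledge, no better order has been published for the full range $k\ge m$.

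We improve on equal division by counting which groups need a seed of their own. The relevant parameter is the *slack*
$$\delta=\frac{k-m+1}{k}.$$
Our method has two steps. Inner-group Screening finds the nodes that can serve a group alone and sets up a linear program. Across-group Rounding (AGR) then builds a seed set, saving a seed whenever a group is served by the seeds of others.

Our contributions are the following.

- AGR with Threshold Selection has ratio $(1-o(1))\sqrt\delta$ as $\delta\to0$, and $\Omega(\sqrt\delta)$ for all $k\ge m$ (Theorem 1).
- AGR with Mixed Selection has ratio $\Omega(m^{-1/3})$ for all $k\ge m$ (Theorem 2). This improves the order $1/m$ of AGM-US under the same assumptions.
- For fixed $\delta$, exceeding $\sqrt\delta/(1-\sqrt\delta)^2$ by any constant is NP-hard, so the leading constant of Theorem 1 is optimal. Every constant ratio is NP-hard when $k=m+O(1)$ (Theorem 3).

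Several ingredients come from earlier work. Chekuri et al. (2010) and Udwani (2018) treat high-value elements separately. Random rounding followed by repair is standard for covering programs (Chekuri and Quanrud, 2019), and Chekuri et al. (2019) use greedy repair for submodular constraints. Our reduction adapts the partition systems of Feige (1998) and a tuple construction related to fortification (Moshkovitz, 2014).

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes, partitioned into $m$ nonempty groups $V_c$, $c\in\mathcal C$. For a vector $a\in\mathbb R^V$ we write $a(A)=\sum_{v\in A}a_v$. The indicator vector of $A$ is $\mathbf 1_A$.

### 2.1 Diffusion Model

In the Independent Cascade (IC) model, each edge is live independently with a given probability. A seed set $S$ influences the nodes that it reaches along live edges. The utility $u_c(S)$ is the expected fraction of $V_c$ that is influenced. Our algorithms only sample live-edge graphs, so they also apply to any efficiently samplable triggering model.

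### 2.2 Maximin Constraint

**Definition 1** (Maximin FIM). Given $k\le n$, find a set $S$ with $|S|\le k$ that maximizes $\Phi(S)=\min_c u_c(S)$. The optimal value is denoted by $\mathrm{OPT}$.

We always assume $k\ge m$ and write $t=k-m$, so that $\delta=(t+1)/k$. An algorithm has *ratio* $\rho$ if, with probability at least $1-2^{-n}$, it returns at most $k$ seeds with $\Phi(S)\ge\rho\cdot\mathrm{OPT}$.

### 2.3 Reverse Reachable Sets

A reverse reachable (RR) set for $c$ consists of the nodes that reach a uniformly random member of $V_c$ in a random live-edge graph (Borgs et al., 2014). It meets $S$ with probability $u_c(S)$.

A *normalized instance* consists of $m$ explicitly listed coverage functions
$$f_c(S)=\sum_R\mu_c(R)\,\mathbf 1[R\cap S\ne\varnothing],\qquad \mu_c(R)\ge0,$$
for which some unknown set $O$ has $|O|\le k$ and $f_c(O)\ge1$ for all $c$. These functions are monotone and submodular. Given a target level $\ell$, a set $S$ *satisfies* $c$ if $f_c(S)\ge\ell$.

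**Lemma 1.** *Fix $\varepsilon\in(0,1/2)$, and let $1/\mathrm{poly}(n)\le\ell\le1$. Suppose that on every normalized instance we can construct, in polynomial time, a list of polynomial-time samplers. Suppose also that one of them always satisfies all groups and has $\mathbb E|S|\le k+1-\varepsilon$. Then maximin FIM has a polynomial-time algorithm with ratio $(1-2\varepsilon)\ell$.*

*Proof.* One seed per group shows that $\mathrm{OPT}\ge1/n$. Let $\eta=\varepsilon\ell/n$ and draw $n_0=O(n/\eta^2)$ RR sets per group. By Hoeffding's inequality and a union bound, all empirical utilities of all sets are accurate to within $\eta$, except with probability $2^{-n-1}$.

The empirical optimum is then a positive multiple of $1/n_0$. Try every such value and divide the empirical utilities by it. The correct guess gives a normalized instance. By Markov's inequality, its good sampler returns at most $k$ nodes with probability at least $\varepsilon/(k+1)$.

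Run each sampler $O(nk/\varepsilon)$ times, discard failed runs, and return the empirically best set of size at most $k$. With the required probability, its value is at least $\ell(\mathrm{OPT}-\eta)-\eta\ge(1-2\varepsilon)\ell\cdot\mathrm{OPT}$. ∎

### 2.4 Concentration

**Fact 1** (Boucheron et al., 2000; see also Vondrák, 2010). *Let $X$ be a union of independent random sets, each of size at most one. Let $g$ be monotone and submodular, with $g(\varnothing)=0$ and $g(\{v\})\le\beta$ for all $v$. If $\mu=\mathbb E g(X)$ and $0<\Delta\le\mu$, then*
$$\Pr[g(X)\le\mu-\Delta]\le\exp\!\big(-\Delta^2/(2\beta\mu)\big).$$

This is the lower-tail inequality for self-bounding functions, applied to $g(X)/\beta$. Omitting one draw lowers $g(X)$ by at most $\beta$, and by submodularity these losses sum to at most $g(X)$.

## 3 Method

We work with a normalized instance. Fix $\varepsilon\in(0,1/24]$ and a level $\ell\le\ell_0$, where $\ell_0>0$ is a small constant depending only on $\varepsilon$. Each inequality below that requires small $\ell$ is a condition on $\ell_0$.

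### 3.1 Inner-group Screening

Call $v$ *large* for $c$ if $f_c(\{v\})\ge\ell$. While some node is large for at least two remaining groups, put it in a set $S_0$ and remove those groups. Let $h$ be the number of removed groups. Then $S_0$ satisfies all of them, and $|S_0|\le h/2$.

Let $\mathcal D$ be the set of $m-h$ remaining groups, and let $B_c$ be the set of large nodes for $c\in\mathcal D$. The sets $B_c$ are pairwise disjoint. Call $c$ *bare* if $B_c=\varnothing$. Define the coverage function
$$g_c(S)=f_c(S\setminus B_c)=\sum_Rw_c(R)\,\mathbf 1[R\cap S\neq\varnothing],$$
whose weights $w_c$ arise by deleting $B_c$ from the sets defining $f_c$. Every singleton has $g_c$-value below $\ell$. For a bare group, $g_c=f_c$.

For the analysis, choose one node from each nonempty set $O\cap B_c$. These nodes form $O_1$, and we put $O_2=O\setminus O_1$. Let $W=\{c\in\mathcal D:O\cap B_c=\varnothing\}$. Since $|O_1|=m-h-|W|$, we have
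$$|O_2|\le t+h+|W|,\qquad g_c(O)\ge1\quad(c\in W).\tag{1}$$

We relax this decomposition. The variables are $x,z\in\mathbb R_{\ge0}^V$ and $y\in[0,1]^{\mathcal D}$, with $x$ supported on $\bigcup_cB_c$:
$$
\begin{aligned}
\text{minimize}\quad&Y=\textstyle\sum_c y_c\\
\text{subject to}\quad&z(V)\le t+h+Y,\\
&x(B_c)=1-y_c&&(c\in\mathcal D),\\
&\textstyle\sum_Rw_c(R)\min\{y_c,\,x(R)+z(R)\}\ge y_c&&(c\in\mathcal D).
\end{aligned}\tag{2}
$$
With an auxiliary variable for each minimum, this is a linear program of polynomial size. By (1), the point $x=\mathbf 1_{O_1}$, $z=\mathbf 1_{O_2}$, $y=\mathbf 1_W$ is feasible.

From now on $(x,z,y)$ is an optimal solution, so $Y\le|W|$. Put
$$p=t+h+Y.$$
Every bare group has $y_c=1$, so there are at most $p$ bare groups.

For $a\ge0$ define the monotone function
$$F_c(a)=\sum_Rw_c(R)\big(1-e^{-a(R)}\big).$$

**Lemma 2.** *If $s>0$ and $\sum_Rw_c(R)\min\{s,a(R)\}\ge\alpha s$, then $F_c(qa)\ge\alpha(1-e^{-qs})$ for every $q\ge0$.*

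*Proof.* By concavity and monotonicity, $1-e^{-qa(R)}\ge\frac{\min\{s,a(R)\}}{s}(1-e^{-qs})$. Multiply by $w_c(R)$ and sum. ∎

### 3.2 Across-group Rounding (AGR)

AGR takes two nonnegative vectors. The vector $a$ describes the seeds that groups draw for themselves, and $b$ describes additional seeds. Call $(a,b)$ *admissible* if $a$ is supported on $\bigcup_cB_c$, $a\ge x/2$, and $a(B_c)\le1-\varepsilon$ for all $c\in\mathcal D$. For example, $(x/2,0)$ is admissible.

A bare group cannot be repaired with a single node. AGR therefore builds a pool that brings every bare group to the higher level
$$\lambda=\sqrt\ell/(1+\varepsilon),$$
and then thins this pool.

**Algorithm 1: AGR$(a,b)$**

1. Each $c\in\mathcal D$ independently draws at most one node, choosing $v\in B_c$ with probability $a_v$. Let $X$ be the set of drawn nodes.
2. Put each $v$ in $Z$ with probability $\min\{1,b_v\}$, and in $Z'$ with probability $\min\{1,\sqrt\ell\,z_v\}$. All draws are independent.
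3. For each non-bare group $c\in\mathcal D$ not satisfied by $X\cup Z$, put one node of $B_c$ in $S_1$. Let $U$ be the set of bare groups not satisfied by $X\cup Z$.
4. For each bare $c$, let $A^c_j$ consist of the first $j$ nodes chosen by the greedy algorithm for $f_c$, started from $\varnothing$. Let $J_c$ be the least $j\ge0$ with $f_c(X\cup Z'\cup A_j^c)\ge\lambda$. Set $P=Z'\cup\bigcup_cA^c_{J_c}$.
5. Order $P$ arbitrarily. Let $\partial_c(v)$ be the marginal $f_c$-value of $v$ over $X$ and the predecessors of $v$. Find an optimal vertex of
$$\min\Big\{\xi(P):\ \xi\in[0,1]^P,\ \ \sum_v\partial_c(v)\xi_v\ge\frac\ell\lambda\sum_v\partial_c(v)\ \ (c\in U)\Big\}.$$
Let $Q$ be its support.
6. Return $S=S_0\cup X\cup Z\cup S_1\cup Q$.

**Lemma 3.** *Let $(a,b)$ be admissible. Let $N$ be the number of groups $c\in\mathcal D$ with $F_c(a+b)\ge(1+\varepsilon)\ell$, and let $\kappa=\varepsilon^3/5$. Then AGR satisfies every group, and*
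$$\mathbb E|S|\le m-\frac h2+b(V)+(1+2\varepsilon)\ell p-\kappa N.\tag{3}$$

*Proof.* Only the groups in $U$ remain unsatisfied after Step 3. For $c\in U$, submodularity gives
$$
\begin{aligned}
f_c(X\cup Q)&\ge f_c(X)+\sum_{v\in Q}\partial_c(v)\\
&\ge f_c(X)+\frac\ell\lambda\big(f_c(X\cup P)-f_c(X)\big)\ge\ell .
\end{aligned}
$$
The constant vector $\ell/\lambda$ is feasible in Step 5, and a vertex has at most $|U|$ fractional coordinates. Hence
$$|Q|\le(\ell/\lambda)|P|+|U|.\tag{4}$$

*Size of the pool.* A set $R$ misses $X\cup Z'$ with probability at most $e^{-a(R)-\sqrt\ell z(R)}$. Since $a\ge x/2\ge\sqrt\ell\,x$, Lemma 2 with $s=y_c=1$ shows that every bare group has
$$\mathbb Ef_c(X\cup Z')\ge F_c\big(\sqrt\ell(x+z)\big)\ge1-e^{-\sqrt\ell}\ge(1+\varepsilon/2)\lambda.$$

The event $J_c>j$ is possible only if $f_c(A_j^c)<\lambda$. In that case every marginal value over $A_j^c$ is at most $\beta_j=\min\{\ell,\lambda/j\}$, where $\beta_0=\ell$. The first bound holds because $c$ is bare. The second holds because greedy gains do not increase.

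Let $\nu=\mathbb Ef_c(X\cup Z'\cup A_j^c)\ge(1+\varepsilon/2)\lambda$. Apply Fact 1 to $f_c(\cdot\cup A_j^c)-f_c(A_j^c)$, whose mean is at most $\nu$. As $(\nu-\lambda)^2/\nu$ increases with $\nu$, we obtain
$$\Pr[J_c>j]\le\exp\Big(-\frac{(\nu-\lambda)^2}{2\beta_j\nu}\Big)\le\exp\Big(-\frac{\varepsilon^2}{9}\max\{\lambda/\ell,\,j\}\Big).$$
Bound the maximum from below by the average and sum over $j$. This gives
$$\mathbb EJ_c\le\frac{e^{-\varepsilon^2\lambda/(18\ell)}}{1-e^{-\varepsilon^2/18}}\le\ell$$
for small $\ell$, because $\lambda/\ell\ge1/(2\sqrt\ell)$. Thus $\mathbb E|P|\le(\sqrt\ell+\ell)p$, and
$$\frac\ell\lambda\,\mathbb E|P|\le(1+\varepsilon)(1+\sqrt\ell)\,\ell p\le(1+2\varepsilon)\ell p.\tag{5}$$

*Seeds charged to groups.* Charge one unit to $c\in\mathcal D$ if it draws a node in Step 1 or is not satisfied by $X\cup Z$. These events are disjoint, so the total charge is $|X|+|S_1|+|U|$.

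Suppose that $F_c(a+b)\ge(1+\varepsilon)\ell$. As above, $\mathbb Eg_c(X\cup Z)\ge F_c(a+b)$. Fact 1 with $\beta=\ell$ gives
$$\Pr[g_c(X\cup Z)\ge\ell]\ge1-e^{-\varepsilon^2/(2+2\varepsilon)}\ge\varepsilon^2/5.$$
Since $g_c$ ignores $B_c$, this event is independent of the draw made by $c$. That draw is empty with probability at least $\varepsilon$. So $c$ is uncharged with probability at least $\kappa$, and the expected total charge is at most $m-h-\kappa N$.

Adding $|S_0|\le h/2$ and $\mathbb E|Z|\le b(V)$, and using (4) and (5), proves (3). ∎

It remains to choose $(a,b)$. We give two strategies.

#### Threshold Selection

If $p$ is small, the overhead $(1+2\varepsilon)\ell p$ in (3) fits within the spare budget. If $p$ is large, we pay for it with the seeds saved by screening, or with those saved on groups whose $y_c$ exceeds a threshold.

**Lemma 4.** *If $t\le\varepsilon\ell m$ and $p\ge(1+8\varepsilon)\ell m$, then an admissible pair with $\mathbb E|S|\le m$ can be found in polynomial time.*

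*Proof.* If $h\ge\varepsilon p$, the pair $(x/2,0)$ gives $\mathbb E|S|\le m-\varepsilon p/2+2\ell p\le m$.

Otherwise $Y\ge(1-2\varepsilon)p$, because $t\le\varepsilon p$. Let $\theta_0=(1+4\varepsilon)\ell$. The groups with $y_c<\theta_0$ contribute at most
$$\theta_0m\le\frac{1+4\varepsilon}{1+8\varepsilon}\,p\le(1-3\varepsilon)p$$
to $Y$. The other groups therefore contribute at least $\varepsilon p$.

Their values lie in at most $\Lambda=1+\log_2(1/\ell)$ intervals $[2^i\theta_0,2^{i+1}\theta_0)$. Let $\theta\le1$ be the left endpoint of the interval with the largest contribution. At least $\varepsilon p/(2\Lambda\theta)$ groups have $y_c\ge\theta$.

Set $q=(1+2\varepsilon)\ell/\theta$, which is at most $1-\varepsilon$. Choose
$$a=(1-\varepsilon)x,\qquad b=qz.$$
Then $a+b\ge q(x+z)$. By Lemma 2, each group with $y_c\ge\theta$ has $F_c(a+b)\ge1-e^{-(1+2\varepsilon)\ell}\ge(1+\varepsilon)\ell$. Now (3) yields
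$$\mathbb E|S|\le m+\frac p\theta\Big(4\ell-\frac{\kappa\varepsilon}{2\Lambda}\Big).$$
The bracket is negative for small $\ell$, since $\ell\Lambda\to0$. ∎

**Theorem 1.** *For every $\varepsilon'>0$ there is a $\delta_0>0$ such that maximin FIM has a polynomial-time algorithm with ratio $(1-\varepsilon')\sqrt\delta$ on all instances with $k\ge m$ and $\delta\le\delta_0$. Ratio $\Omega(\sqrt\delta)$ is attainable in polynomial time on all instances with $k\ge m$.*

*Proof.* Let $\varepsilon=\min\{\varepsilon'/8,1/24\}$ and $\ell=(1-6\varepsilon)\sqrt\delta$. If $\delta_0$ is small, then $\ell\le\ell_0$ and $t/m\le2\delta\le\varepsilon\ell$.

If $p\ge(1+8\varepsilon)\ell m$, Lemma 4 gives $\mathbb E|S|\le m\le k$. Otherwise use the pair $(x/2,0)$. Since $\delta m\le t+1$, inequality (3) gives
$$
\begin{aligned}
\mathbb E|S|&\le m+(1+2\varepsilon)(1+8\varepsilon)(1-6\varepsilon)^2\,\delta m\\
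&\le m+e^{-2\varepsilon}(t+1)\le k+1-\varepsilon .
\end{aligned}
$$
Lemma 1 proves the first claim.

For the second claim, fix $\varepsilon'=1/2$. It suffices to obtain a constant ratio when $\delta>\delta_0$. If $k<2/\delta_0$, the best single node for each group reaches level $1/k\ge\delta_0/2$, by submodularity. Otherwise, duplicate functions of the normalized instance until there are $k+1-\lfloor\delta_0k\rfloor$ of them. The slack then lies in $[\delta_0/2,\delta_0]$, and the argument above applies. ∎

#### Mixed Selection

At $k=m$, Theorem 1 gives about $m^{-1/2}$. We can do better because the overhead is only $O(\ell^2m)$ when Lemma 4 does not apply. By mixing solutions built for individual groups, we can save $\Theta(1/\ell)$ seeds. These quantities balance at $\ell=\Theta(m^{-1/3})$.

We use the fact that the greedy algorithm attains half of the maximum of a nonnegative monotone submodular function over a matroid (Fisher et al., 1978).

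**Theorem 2.** *Maximin FIM has a polynomial-time algorithm with ratio $\Omega(m^{-1/3})$ for every $k\ge m$ and every group structure.*

*Proof.* Fix $\varepsilon=1/24$ and $\ell=\gamma m^{-1/3}$, where $\gamma>0$ is a sufficiently small absolute constant.

If $t>\varepsilon\ell m$, then $\delta\ge\varepsilon\ell/2$ and Theorem 1 suffices. Otherwise, by Lemma 4, we may assume $p\le2\ell m$. For every admissible pair, (3) implies
$$\mathbb E|S|\le k+b(V)+2\ell Y-\kappa N.\tag{6}$$

The pair $(x/2,0)$ settles two further situations. If $\ell Y\le1/4$, then (6) gives $\mathbb E|S|\le k+1/2$. If $Y\le\max\{t,h\}$, then $2\ell p\le t+h/2$, and (3) gives $\mathbb E|S|\le k$. So assume
$$\max\{t,\ h,\ 1/(4\ell)\}<Y\le2\ell m.$$

Since $Y\le|W|$, (1) gives $|O_2|\le3|W|$. Each $c\in W$ has $g_c(O_1)+g_c(O_2)\ge1$, so one of the following cases holds. The algorithm attempts both constructions.

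**(1) At least half of the groups in $W$ have $g_c(O_2)\ge1/2$.** Call their set $W'$. Find $z'\ge0$ and $y'\in[0,1]^{\mathcal D}$ such that
$$z'(V)\le3Y,\qquad\sum_cy'_c\ge\frac Y2,\qquad\sum_Rw_c(R)\min\{y'_c,z'(R)\}\ge\frac{y'_c}2\quad(c\in\mathcal D).$$
This linear program has the solution $\frac{Y}{|W|}(\mathbf 1_{O_2},\mathbf 1_{W'})$.

Let $H_m$ be the $m$-th harmonic number. For some $j$, the $j$-th largest coordinate $\theta$ of $y'$ is at least $Y/(2jH_m)$. Otherwise the coordinates would sum to less than $Y/2$.

Take $a=x/2$ and $b=(6\ell/\theta)z'$. By Lemma 2, at least $j$ groups have $F_c(b)\ge(1-e^{-6\ell})/2\ge2\ell$. Hence $N\ge j$. Moreover,
$$b(V)+2\ell Y\le20\ell Y/\theta\le40\ell H_m\,j\le\kappa j,$$
because $H_m\le2m^{1/3}$ and $\gamma$ is small. By (6), $\mathbb E|S|\le k$.

**(2) At least half of the groups in $W$ have $g_c(O_1)\ge1/2$.** The subsets of $\bigcup_{c'}B_{c'}$ with at most one node in each $B_{c'}$ form a partition matroid, in which $O_1$ is independent. For each $c\in\mathcal D$, maximize $g_c$ greedily over this matroid to obtain $T_c$. At least $Y/2$ groups have $g_c(T_c)\ge1/4$.

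Let $j=\lceil2\ell Y/\kappa\rceil$. Since $\ell Y>1/4$, we have $j\le4\ell Y/\kappa$. For small $\gamma$ it follows that
$$j\le Y/2,\qquad j\ell\le8\ell^3m/\kappa=8\gamma^3/\kappa\le1/64.$$
Choose a set $\mathcal J$ of $j$ groups with $g_c(T_c)\ge1/4$, and take
$$a=\frac x2+\frac1{4j}\sum_{c\in\mathcal J}\mathbf 1_{T_c},\qquad b=0.$$
This pair is admissible, since $a(B_c)\le3/4$ for all $c$. Every $c\in\mathcal J$ has
$$F_c(a)\ge\big(1-e^{-1/(4j)}\big)g_c(T_c)\ge\frac1{32j}\ge2\ell.$$
Thus $\kappa N\ge\kappa j\ge2\ell Y$, and (6) again gives $\mathbb E|S|\le k$.

Lemma 1 completes the proof. ∎

### 3.3 Discussion on AGR and $\delta$

The square root comes from a balance between two situations. Suppose that program (2) has $Y\approx\sigma m$ with $\sigma\gg\delta$, and that screening removes few groups. The overhead is then about $\ell\sigma m$, which the spare budget covers if $\ell\sigma<\delta$. If instead $\sigma>\ell$, enough groups can do without their own seed to pay for the overhead. The worst case is $\sigma=\ell=\sqrt\delta$. The next section builds instances with this behavior.

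## 4 Hardness of Approximation

**Theorem 3.** *The following hold in the IC model, even if every edge has probability one.*

*(a) For fixed rational $\delta\in(0,1/9]$ and fixed $\varepsilon>0$, it is NP-hard to approximate maximin FIM within*
$$\frac{\sqrt\delta}{(1-\sqrt\delta)^2}+\varepsilon$$
*on instances with $k=\lceil(m-1)/(1-\delta)\rceil$. These instances have slack between $\delta$ and $\delta+1/k$.*

*(b) For every fixed integer $t\ge0$, it is NP-hard to approximate maximin FIM within any positive constant on instances with $k=m+t$.*

Randomized algorithms with these ratios are likewise excluded unless NP $\subseteq$ BPP. Apart from $k$, $m$, $t$, $\delta$ and the objective, the notation of this section is independent of Section 3.

### 4.1 Construction

A Label Cover instance consists of a biregular bipartite graph with sides $\mathcal X$ and $\mathcal Y$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{xy}:\Sigma\to\Gamma$ for each edge. A labeling $\tau$ assigns labels in $\Sigma$ to $\mathcal X$ and labels in $\Gamma$ to $\mathcal Y$. It satisfies the edge $xy$ if $\pi_{xy}(\tau(x))=\tau(y)$.

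**Fact 2** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish the following cases. In the YES case, some labeling satisfies every edge. In the NO case, every labeling satisfies at most an $\eta$ fraction of the edges.*

Fix an integer $d\ge2$ and a constant $0<\zeta\le1/d$. Choose an integer $r$ and then $\eta>0$ such that
$$1/r+d^2\eta\le\zeta^3.\tag{7}$$

There is one *ordinary* group for each triple
$$c=(\bar x,y,\varphi),\qquad\bar x=(x_1,\dots,x_r)\in\mathcal X^r,\quad y\in\mathcal Y,\quad\varphi:\Gamma\to[d].$$
Let $M$ be their number. There is also one *special* group, so $m=M+1$. The budget is any integer $k$ with $M<k\le2M$. Set
$$D=k-M+M/d,\qquad K=\lceil(k+M|\Sigma|^r)/\zeta\rceil.$$

A *port* is a pair $(c',i)$, where $c'$ is an ordinary group and $i\in[r]$. Its *vertex* is the $i$-th entry of the tuple of $c'$. A port is *adjacent* to $y$ if its vertex is. Every $x\in\mathcal X$ is the vertex of the same number of ports.

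The nodes are as follows.

- An ordinary group $(\bar x,y,\varphi)$ has a block of $K$ members for each port adjacent to $y$.
- For each ordinary group $c$ and each $\bar a\in\Sigma^r$, there is a *selector* $(c,\bar a)$.
- The members of the special group are all the selectors, together with $D$ disjoint stars of $K$ nodes each.

The edges are as follows, and each has probability one.

- The center of each star points to its leaves.
- Each selector $(c,\bar a)$ points to all members of $c$.
- Let $(c',i)$ be a port with vertex $x$ adjacent to $y$. The selector $(c',\bar a)$ points to the whole block $(c',i)$ of the group $(\bar x,y,\varphi)$ whenever $\varphi(\pi_{xy}(a_i))=1$.

Since $d$, $r$, $\zeta$ and the alphabets are fixed, the network has polynomial size.

### 4.2 Analysis

**Lemma 5.** *In the YES case, $\mathrm{OPT}\ge1-1/d$.*

*Proof.* Let $\tau$ satisfy every edge. Call the group $(\bar x,y,\varphi)$ *idle* if $\varphi(\tau(y))=1$. For every other ordinary group $c$, seed the selector $(c,(\tau(x_1),\dots,\tau(x_r)))$. Also seed all star centers. This uses $M-M/d+D=k$ seeds.

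Non-idle ordinary groups have utility one, and the special group has utility at least $1-\zeta$. In an idle group, the block $(c',i)$ is influenced whenever $c'$ is not idle. Exactly a $1/d$ fraction of the groups with any given tuple are idle. Hence every idle group has utility at least $1-1/d$. ∎

**Lemma 6.** *In the NO case,*
$$\mathrm{OPT}\le\max\Big\{\frac{k}{dM},\ \frac{d(k-M)}{M}\Big\}+(d+1)\zeta.$$

*Proof.* Fix $S$ with $|S|\le k$. Let $s(c)$ count the selectors of the ordinary group $c$ that lie in $S$. Call $c$ *heavy* if $s(c)>d$, and put $\psi(c)=\min\{1,s(c)/d\}$. For a uniformly random ordinary group, $\mathbb E\psi\le k/(dM)$.

For a port $e=(c',i)$ with vertex $x$ adjacent to $y$, define
$$L_{e,y}=\{\pi_{xy}(a_i):(c',\bar a)\in S\}.$$
Let $I_e(y,\varphi)$ indicate that $c'$ is heavy or that $\varphi$ takes the value $1$ somewhere on $L_{e,y}$. Let $\Psi(y,\varphi)$ be the average of $I_e(y,\varphi)$ over the ports adjacent to $y$.

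Selectors have no incoming edges, and block members have no outgoing edges. Therefore a group $c=(\bar x,y,\varphi)$ with $s(c)=0$ has
$$u_c(S)\le\Psi(y,\varphi)+k/K\le\Psi(y,\varphi)+\zeta.\tag{8}$$
We show that $\Psi$ rarely exceeds $k/(dM)$ by much.

*Dependence on $y$.* Let $\bar\psi(y)$ be the average of $\psi(c')$ over the ports $(c',i)$ adjacent to $y$. A union bound gives $\mathbb E_\varphi\Psi(y,\varphi)\le\bar\psi(y)$.

Let $\psi_i(x)=\mathbb E[\psi\mid x_i=x]-\mathbb E\psi$. The entries of a random tuple are independent, so the variables $\psi_i(x_i)$ are projections of $\psi$ onto mutually orthogonal subspaces. Thus $\sum_i\mathbb E_x\psi_i(x)^2\le1$. Also, $\bar\psi(y)-\mathbb E\psi$ is the average of $\psi_i(x)$ over $i\in[r]$ and the neighbors $x$ of $y$. Jensen's inequality and biregularity give
$$\mathbb E_y\big(\bar\psi(y)-\mathbb E\psi\big)^2\le1/r.\tag{9}$$

*Dependence on $\varphi$.* Say that ports $e,e'$ *collide* at $y$ if neither belongs to a heavy group and $L_{e,y}\cap L_{e',y}\neq\varnothing$. If they do not collide, then $I_e$ and $I_{e'}$ are independent over the choice of $\varphi$. Hence $\operatorname{Var}_\varphi\Psi(y,\varphi)\le\chi(y)$, where $\chi(y)$ is the probability that two independent uniform ports adjacent to $y$ collide.

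Consider the following random labeling. Each $x$ picks a uniform port $(c',i)$ with vertex $x$. If $1\le s(c')\le d$, it picks a uniform seeded selector $(c',\bar a)$ and takes the label $a_i$. Otherwise it takes any label. Each $y$ independently picks a uniform adjacent port, obtains a label for that port's vertex in the same way, and takes its projection.

For a uniform edge $xy$, conditioned on $y$, the two chosen ports are independent and uniform among those adjacent to $y$. If they collide, the edge is satisfied with probability at least $1/d^2$. So $\mathbb E_y\chi(y)\le d^2\eta$, and
$$\mathbb E_y\operatorname{Var}_\varphi\Psi(y,\varphi)\le d^2\eta.\tag{10}$$

*Counting the seeds.* We have
$$\Psi-\frac k{dM}\le\big(\bar\psi-\mathbb E\psi\big)+\big(\Psi-\mathbb E_\varphi\Psi\big).$$
The two terms on the right have mean zero and are uncorrelated. By (7), (9), (10) and Chebyshev's inequality, at most $\zeta M$ ordinary groups have $\Psi>k/(dM)+\zeta$.

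Suppose that $\Phi(S)>k/(dM)+2\zeta$, as otherwise the claimed bound holds for $S$. By (8), at least $(1-\zeta)M$ ordinary groups have a seeded selector. So $S$ meets at most $k-M+\zeta M$ stars. Since $D\ge M/d\ge1$, the utility of the special group is at most
$$\frac{(k-M+\zeta M)K+M|\Sigma|^r}{DK}\le\frac{d(k-M)}M+(d+1)\zeta.\qquad∎$$

*Proof of Theorem 3.* By taking disjoint copies of the Label Cover instance, we may assume that $M$ exceeds any given constant.

For (a), take $d=\lceil1/\sqrt\delta\rceil$ and $k=\lceil M/(1-\delta)\rceil$. By Lemma 5, a YES instance has $\mathrm{OPT}\ge1-\sqrt\delta$. Both $1/d$ and $d\delta$ are at most $\sqrt\delta+\delta$. By Lemma 6, a NO instance has
$$\mathrm{OPT}\le\frac{\sqrt\delta+\delta}{1-\delta}+\frac dM+(d+1)\zeta .$$
The first term equals $\sqrt\delta/(1-\sqrt\delta)$, and the other two can be made arbitrarily small. Dividing the NO bound by the YES bound proves (a).

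For (b), take $k=M+1+t$ and $\zeta=1/(d^2+d)$. For large $M$, a YES instance has $\mathrm{OPT}\ge1/2$ and a NO instance has $\mathrm{OPT}\le3/d$. The constant $d$ is arbitrary. ∎

## 5 Conclusion

For every budget $k\ge m$, maximin FIM can be approximated in polynomial time within $\Omega(\max\{\sqrt\delta,\,m^{-1/3}\})$, where $\delta=(k-m+1)/k$. Unless NP $\subseteq$ BPP, the best ratio at a fixed slack $\delta$ is $(1+o(1))\sqrt\delta$ as $\delta\to0$. In particular, the condition $k>m$ alone does not permit a constant ratio.

These results are theoretical. AGR solves linear programs and does not match the running time of AGM-US, and we have not optimized the constants in the $\Omega$-bounds. When $k$ is much larger than $m\log m$, the earlier ratio $1-1/e-\varepsilon$ remains preferable. At $k=m$, the optimal ratio tends to zero and is $\Omega(m^{-1/3})$, and its exact order is open.
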